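# The Optimal Sample Complexity of Lifelong Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifelong learner meets $M$ tasks one after another and must solve each before seeing the next. When the tasks share an unknown representation, the known guarantees exceed the cost of learning them jointly, either by a power of the representation dimension or by an eluder-type dimension. We determine the true cost. For every representation class and every nontrivial class of binary heads, realizable lifelong learning takes $\Theta((D_M+M\log(M/\delta))/\epsilon)$ examples. Here $D_M$ is a combinatorial dimension of the multihead function class, and the constants are universal. The same dimension governs noisy tasks with known target risks, up to logarithms. For a finite representation class $\Phi$ and heads of VC dimension $k$, we show $D_M=O(Mk+\log|\Phi|)$, so no eluder factor is needed. For $k$ linear features in $\mathbb R^d$, sharing gives essentially no benefit when the input distribution may change arbitrarily. Under isotropic log-concave inputs, we attain the near-optimal bound $\tilde O(k(d+M)/\epsilon)$ in polynomial time.

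## 1 Introduction

Related prediction tasks can often be solved by one feature map, called the backbone, followed by a simple head for each task. If all tasks are available together, the backbone is paid for once and each task pays only for its head [7]. In lifelong learning the tasks arrive in an arbitrary order. The learner can sample only the current task, and it must deliver an accurate predictor for that task before moving on.

Balcan, Blum and Vempala [6] studied this problem for halfspaces in $\mathbb R^d$ that share $k$ linear features. Under isotropic log-concave inputs they used $\tilde O(dk^2/\epsilon^2+Mk/\epsilon)$ examples. Cao, Liu and Vempala [11] improved this to $\tilde O(dk^{1.5}/\epsilon+Mk/\epsilon)$. Wang, Zhang and Vinayak [25] treated general classes with noise. Their bound multiplies the complexity of the representation class by a *task-eluder dimension*.

Each of these bounds pays for the backbone more than once. This leaves a basic question open: how many examples does lifelong learning require, and when does it require more than joint learning?

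### 1.1 Our Contribution

Our starting point is the multihead function class of Lu, Zhao, Du and Huang [23]. For bandits played concurrently, they treat all $M$ predictors as one hypothesis and keep one confidence set, of squared radius about $Mk+\log\mathcal N(\Phi)$. We use the complexity of this class as a single budget for the whole lifetime of the learner. A task may need many examples, but then it provably uses up a proportional part of the budget.

**A Characterization.** We define the *lifelong dimension* $D_M$ and prove that it determines the realizable sample complexity up to universal constants (Theorem 1). It determines the noisy sample complexity up to logarithms (Theorem 2).

**No Eluder Factor.** For every bounded loss, the sup-norm covering number of the backbone is paid for only once. For classification with a common input distribution, lifelong learning matches the VC bound for joint learning, even for infinite classes (Theorem 3).

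**Linear Representations.** With arbitrary input distributions, even one shared feature costs $\Omega(Md/\epsilon)$ examples, whereas joint learning costs $\tilde O((M+d)/\epsilon)$. With isotropic log-concave inputs, a polynomial-time algorithm uses $\tilde O(k(d+M)/\epsilon)$ examples (Theorem 4). This removes the factor $\sqrt k$ from [11].

## 2 Related Work

Baxter [7] bounded the cost of joint learning through the capacity of the class of predictor tuples. Aliakbarpour et al. [2] characterized distribution-free multitask learning by a VC dimension. Collaborative PAC learning [9] gives a guarantee for every task, but it samples the tasks repeatedly. In bandits, Hu et al. [17] built a joint confidence set for linear representations, and Lu et al. [23] extended it to general classes. All of these works have every task available throughout.

For sequential tasks, Alquier et al. [4] run exponential weights over representations and bound the regret averaged over tasks. Pentina and Urner [24] study tasks related through weighted majority votes. Duong et al. [12] study regret in lifelong linear bandits.

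The closest works are [6, 11, 25], which require accuracy on every task. Their algorithms test the current representation and pay a full training cost whenever the test fails. Our general algorithms pay an amount that varies with how much the task reveals. Cao et al. also state a lower bound matching their $dk^{1.5}$ term for learners built on a black-box single-task learner. Theorem 4 shows that no such bound holds for unrestricted learners.

We borrow several tools. Our dimension is a weighted, finite-depth relative of Littlestone trees [19] and of the VC-Littlestone trees of Bousquet et al. [10]. We use the one-inclusion predictor [16] on partial concept classes, as in [3, 10], with the reverse-martingale analysis of [1, 26]. The noisy case uses Hedge [14], online-to-batch conversion [20] and the expert construction of [8]. The hard distributions follow [13].

## 3 Preliminaries

### 3.1 Notations

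We write $[n]=\{1,\dots,n\}$ and use $c,C$ for positive universal constants. The notation $\tilde O$ hides logarithms of all parameters, including $1/\epsilon$ and $1/\delta$. Throughout,
$$\Lambda=\lceil\ln(10M/\delta)\rceil,\qquad J=\{\Lambda,2\Lambda,4\Lambda,\dots\}.$$
We make the usual measurability assumptions, which are automatic on countable domains.

### 3.2 Lifelong Learning

Let $\Phi$ be a nonempty class of representations on an input space $\mathcal X$, and let $\mathcal F$ be a nonempty class of heads. The multihead class is
$$\mathcal H_M=\{(f_1\circ\phi,\dots,f_M\circ\phi):\phi\in\Phi,\ f_1,\dots,f_M\in\mathcal F\}.$$
The tasks are arbitrary unknown distributions $P_1,\dots,P_M$ over labeled examples. The risk on task $t$ is $R_t(h)=\mathbb E_{P_t}\ell(h(x),y)$. Unless stated otherwise, labels are $\pm1$ and $\ell$ is the zero-one loss.

During task $t$ the learner draws independent examples from $P_t$ and chooses when to stop. It then outputs $\hat h_t$ and loses access to $P_t$. Its memory is unrestricted. It has *budget* $N$ if it never draws more than $N$ examples in total.

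Let $\mathrm{VC}_M$ be the VC dimension of $\mathcal H_M$, viewed as a class of functions on $[M]\times\mathcal X$. If tasks could be revisited, $\tilde O((\mathrm{VC}_M+M)/\epsilon)$ examples would give error $\epsilon$ on every realizable task, by [9] applied on this domain. This is our benchmark for joint learning.

### 3.3 Lifelong Dimension

For $V\subseteq\Phi$ and a labeled sample $S$, let $V[S]$ be the set of $\phi\in V$ for which some $f\circ\phi$, $f\in\mathcal F$, is consistent with $S$.

**Definition 1 (Lifelong dimension).** *Set $D_m(\emptyset)=-\infty$. For nonempty $V$, set $D_0(V)=0$ and*
$$D_m(V)=\sup_{n\ge0,\ x\in\mathcal X^n}\Big(n+\min_{y\in\{\pm1\}^n}D_{m-1}(V[(x,y)])\Big).\tag{1}$$
*We write $D_M=D_M(\Phi)$.*

Thus $D_M$ counts the points that can be shattered in $M$ rounds. Each round has its own head, and its points may depend on earlier labels. One backbone must serve all rounds.

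The number $D_1$ is the VC dimension of $\mathcal F\circ\Phi$. We assume it is finite, since otherwise even one task is unlearnable. Induction shows that $D_m(V)$ is monotone in $V$ and at most $mD_1$, so the supremum is attained. Taking $n=0$ gives $D_m(V)\ge D_{m-1}(V)$. Choosing the points of all rounds in advance gives $D_M\ge\mathrm{VC}_M$.

## 4 Main Results for Realizable Tasks

### 4.1 Assumptions

**Assumption 1.1 (Shared Representation).** *Some $h\in\mathcal H_M$ has $R_t(h_t)=0$ for every $t$.*

**Assumption 1.2 (Nontrivial Heads).** *For some $\phi\in\Phi$, two functions in $\mathcal F\circ\phi$ agree at one point and disagree at another.*

The second assumption is used only in the lower bound.

### 4.2 Algorithm Details

The learner keeps the set $V_t$ of backbones consistent with earlier tasks. The *drop* of a sample $S$ from task $t$ is
$$\Delta_t(S)=D_{M-t+1}(V_t)-D_{M-t}(V_t[S]).$$
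It is nonnegative and cannot decrease when examples are added.

For a finite set $X\subseteq\mathcal X$, consider its labelings with drop at most $j$, and join two of them if they differ at exactly one point. Fix an orientation of this graph with the smallest maximum out-degree. Given a sample $S$ and a point $x$, let $X$ be the set consisting of $x$ and the inputs of $S$. The predictor $\mathsf A_j(S,x)$ is defined as follows:

- If exactly one vertex agrees with $S$, return its label at $x$.
- If two vertices agree with $S$, return the label at $x$ of the one to which their edge points.
- Otherwise return $+1$.

This predictor does not depend on the order of $S$. Write $S_n$ for the first $n$ examples of the current task.

**Algorithm 1.** Set $V_1=\Phi$. For $t=1,\dots,M$:

1. Go through $j\in J$ in increasing order. Put $m=\lceil16j/\epsilon\rceil$ and extend the sample to size $2m$. Stop at the first $j$ with $\Delta_t(S_{2m})\le j$.
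2. Output the majority vote of $\mathsf A_j(S_{n-1},\cdot)$ over $m<n\le2m$.
3. Set $V_{t+1}=V_t[S_{2m}]$.

**Computation.** The algorithm is information-theoretic, and its outputs need not lie in $\mathcal F\circ\Phi$. Theorem 3 gives outputs of that form, and Theorem 4 gives polynomial running time in the linear case.

**Mechanism.** Samples with drop at most $j$ behave like a class of VC dimension $j$. After $O(j/\epsilon)$ examples, either the task has been learned or the drop exceeds $j$. The drops of all tasks sum to $D_M$, which limits how often the second outcome can occur.

### 4.3 Sample Complexity Bound

**Theorem 1.** *Let $\epsilon\le1/8$ and $\delta\le1/100$, and let Assumption 1.2 hold. Consider learners that achieve $\max_tR_t(\hat h_t)\le\epsilon$ with probability at least $1-\delta$ on every sequence satisfying Assumption 1.1. The smallest budget of such a learner is*
$$\Theta\Big(\frac{D_M+M\ln(M/\delta)}{\epsilon}\Big).$$
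*Algorithm 1 uses at most $34(2D_M+M\Lambda)/\epsilon$ examples.*

For $M=1$ this is the optimal PAC bound [15]. The next result evaluates the dimension in two central cases. The *linear class* consists of linear maps $\mathbb R^d\to\mathbb R^k$ followed by homogeneous halfspaces.

**Proposition 1.**

*(a) If $\Phi$ is finite and each $\mathcal F\circ\phi$ has VC dimension at most $k$, then $D_M\le3Mk+2\log_2|\Phi|$. Some such classes have $D_M\ge Mk+\log_2|\Phi|$.*

*(b) For the linear class and every $k\ge1$, we have $M(d-1)\le D_M\le Md$.*

In the linear class, predictions are signs of quadratic polynomials in $k(d+M)$ parameters, so $\mathrm{VC}_M=O(k(d+M))$ [5]. For $k=1$ and $M=d$, joint learning therefore takes $\tilde O(d/\epsilon)$ examples, while lifelong learning takes $\Omega(d^2/\epsilon)$.

## 5 Main Results for Noisy Tasks

### 5.1 Assumptions

**Assumption 2.1 (Known Target Risks).** *A number $\kappa\in[0,1]$ is known in advance. At the start of task $t$ the learner is told a level $\kappa_t\in[0,\kappa]$. Some $h\in\mathcal H_M$ has $R_t(h_t)\le\kappa_t$ for every $t$.*

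The learner *succeeds* if $R_t(\hat h_t)\le\kappa_t+\epsilon$ for every $t$. This includes well-specified tasks with known Bayes risks, as in [25]. Proposition 2 shows that information about the levels cannot simply be omitted.

### 5.2 Algorithm Details

An *expert* proposes a predictor before each example, using the past. Fix a finite set $\mathcal E$ of experts and a cap $T$. Put
$$\alpha=\epsilon/6,\qquad \eta=\frac{\alpha}{4(\kappa+\alpha)},\qquad q=\lceil2\Lambda/\eta\rceil.$$

**Algorithm 2.** Start with equal weights on $\mathcal E$ and never reset them. For $t=1,\dots,M$:

1. In each *round* $s$, draw one example. Let $\hat\ell_s$ be the weighted average loss of the experts on it. Multiply each weight by $e^{-\eta\cdot\text{loss}}$.
2. Stop after the first $n$ rounds of this task for which $\sum_s\hat\ell_s+\Lambda/\eta\le n(\kappa_t+3\alpha)$, where the sum is over those rounds.
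3. Draw $q$ candidate predictors independently. For each, choose one of the $n$ rounds uniformly and sample an expert's predictor using that round's weights.
4. Output the candidate with the least loss on $\lceil C(\Lambda+\ln q)/(\eta\alpha)\rceil$ fresh examples.

The algorithm aborts if the total number of rounds reaches $T$.

### 5.3 Sample Complexity Bound

**Theorem 2.** *Under Assumption 2.1 with zero-one loss, some learner succeeds with probability at least $1-\delta$ using*
$$\tilde O\Big(\frac{\kappa+\epsilon}{\epsilon^2}(D_M+M)\Big)$$
*examples. For $\epsilon\le1/8$ and $\delta\le1/4$, every such learner has budget at least $c(\kappa+\epsilon)(D_M-M-6)/\epsilon^2$.*

If some $\mathcal F\circ\phi$ shatters two points, then $D_M\ge2M$. The two bounds then agree up to logarithms for all $M\ge12$.

Call finite sets $\Phi'\subseteq\Phi$ and $\mathcal F'\subseteq\mathcal F$ an *$\alpha$-net* if every $\phi\in\Phi$ has a $\phi'\in\Phi'$ with the following property. For every $f\in\mathcal F$ there is $f'\in\mathcal F'$ such that the losses of $f\circ\phi$ and $f'\circ\phi'$ differ by at most $\alpha$ on every example.

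**Theorem 3.** *Under Assumption 2.1, each of the following budgets suffices for success with probability at least $1-\delta$, with every output in $\mathcal F\circ\Phi$.*

*(a) For any loss with values in $[0,1]$ and any $(\epsilon/6)$-net,*
$$O\Big(\frac{\kappa+\epsilon}{\epsilon^2}\Big(\ln|\Phi'|+M\ln\frac{2M|\mathcal F'|}{\epsilon\delta}\Big)\Big).$$

*(b) For zero-one loss, if all tasks have the same unknown input distribution,*
$$\tilde O\Big(\frac{\kappa+\epsilon}{\epsilon^2}(\mathrm{VC}_M+M)\Big).$$

**Remark.** Take bounded features in $\mathbb R^k$, bounded linear heads and a Lipschitz loss. Part (a) gives $\tilde O((Mk+\log\mathcal N(\Phi))/\epsilon^2)$, where $\mathcal N$ is the sup-norm covering number. This is the multihead complexity of [23], without the task-eluder factor of [25]. For realizable linear tasks, part (b) gives $\tilde O(k(d+M)/\epsilon)$ under any common input distribution. By Proposition 1(b), that conclusion fails when the distribution may change arbitrarily.

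**Proposition 2.** *Let $K\ge12^4$ and $\epsilon\le1/4$. There is a class with $K$ representations and one head for which the following holds, even under a common input distribution. Suppose a learner is not told the Bayes risks. Suppose also that, whenever a member of $\mathcal H_M$ is Bayes optimal on all tasks, it comes within $\epsilon$ of every Bayes risk with probability at least $3/4$. Then its budget is at least $M\ln K/(64\epsilon^2)$.*

## 6 An Efficient Algorithm for Linear Representations

### 6.1 Assumptions

**Assumption 3.1 (Log-Concave Inputs).** *Task $t$ has labels $\operatorname{sign}\langle w_t,x\rangle$, where the unit vectors $w_t$ lie in an unknown $k$-dimensional subspace of $\mathbb R^d$. Each input distribution is isotropic and log-concave, and may depend on $t$.*

### 6.2 Algorithm Details

We follow the test-and-extend scheme of [6]. The improvement comes from learning new directions only to accuracy $\rho=c_0\epsilon$, for a small constant $c_0$, and showing that $O(k\log(1/\epsilon))$ directions suffice.

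**Algorithm 3.** Keep a subspace $U$, initially $\{0\}$. On each task:

1. Make up to $\Lambda$ trials. In each, draw $n=\lceil C(\dim U+1)\ln(e/\epsilon)/\epsilon\rceil$ examples and solve the linear program
$$\min_{u\in U}\ \frac1n\sum_i(-y_i\langle u,x_i\rangle)_+\quad\text{subject to}\quad\frac1n\sum_iy_i\langle u,x_i\rangle=1.$$
If it has a solution whose error on $\lceil C\Lambda/\epsilon\rceil$ fresh examples is at most $3\epsilon/4$, output that solution and end the task.
2. If no trial succeeds, draw $\lceil C(d\ln(1/\rho)+\Lambda)/\rho\rceil$ examples. Find a consistent unit vector $\hat w$ by linear programming, output it, and add it to $U$.

### 6.3 Sample Complexity Bound

**Theorem 4.** *Under Assumption 3.1, Algorithm 3 runs in polynomial time. With probability at least $1-\delta$, it has error at most $\epsilon$ on every task and uses $\tilde O(k(d+M)/\epsilon)$ examples. For $2\le k\le\min(d,M)$ and $\epsilon,\delta$ below a universal constant, every learner needs $\Omega(k(d+M)/\epsilon)$ examples.*

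## 7 Conclusion

The sample complexity of lifelong classification is determined by a sequential dimension of the multihead class. For finite backbone classes, and for tasks with a common input distribution, it matches the usual bounds for joint learning up to logarithms. Otherwise the benefit of sharing can disappear. We have not removed the logarithms from the noisy bound, and our algorithms for general classes are not computationally efficient.

## A Realizable Sample Complexity Analysis

### A.1 Main Proof Sketch

Lemma 0 compares observed losses with risks. Lemma 1 turns a bound on the drop into a leave-one-out bound, and Lemma 2 turns that into a high-probability mistake bound. The upper bound follows by summing the drops. Lemmas 3 and 4 give the two terms of the lower bound.

### A.2 Detailed Proof

**Lemma 0.** *Let $Z_s\in[0,1]$ be adapted, with conditional means $r_s$. Let $0<\eta\le1$ and $u>0$. Each of the following holds for all $n$ simultaneously with probability at least $1-e^{-u}$:*
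$$\sum_{s\le n}r_s\le(1+\eta)\Big(\sum_{s\le n}Z_s+\frac u\eta\Big),\qquad\sum_{s\le n}Z_s\le(1+\eta)\sum_{s\le n}r_s+\frac u\eta.$$

*Proof.* By convexity, $\exp(\lambda\sum Z_s-(e^\lambda-1)\sum r_s)$ is a supermartingale for every real $\lambda$. Apply Ville's inequality with $\lambda=-\eta$ and with $\lambda=\eta$. Then use $\eta/(1-e^{-\eta})\le1+\eta$ and $(e^\eta-1)/\eta\le1+\eta$. ∎

In the next two lemmas, fix $t$ and a nonempty $V_t$.

**Lemma 1.** *If $\Delta_t(S)\le j$, then $\mathsf A_j$ makes at most $j$ leave-one-out mistakes on $S$.*

*Proof.* Let $X$ be the set of inputs of $S$, and let $\mathcal C$ be the class of labelings of $X$ with drop at most $j$. Suppose $\mathcal C$ shatters $x=(x_1,\dots,x_n)$. Removing examples cannot increase the drop, so every labeling $y$ of $x$ satisfies
$$D_{M-t}(V_t[(x,y)])\ge D_{M-t+1}(V_t)-j.$$
By (1), $D_{M-t+1}(V_t)\ge n+D_{M-t+1}(V_t)-j$. Hence $n\le j$, and $\mathcal C$ has VC dimension at most $j$.

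The one-inclusion graph of a class of VC dimension at most $j$ has an orientation with all out-degrees at most $j$ [16]. A repeated input causes no leave-one-out mistake. Every other mistake corresponds to a distinct edge leaving the labeling given by $S$. ∎

**Lemma 2.** *For an i.i.d. sequence of labeled examples, let*
$$Z_n^j=\mathbf 1\{\Delta_t(S_n)\le j,\ \mathsf A_j(S_{n-1},x_n)\ne y_n\}.$$
*For fixed integers $0\le a<b$, with probability at least $1-e^{-j}$,*
$$\sum_{a<n\le b}Z_n^j\le j+2j\sum_{a<n\le b}\frac1n.$$

*Proof.* Let $\mathcal G_n$ be generated by the multiset of the first $n$ examples and the ordered list of the later ones. Exchangeability and Lemma 1 give $\mathbb E[Z_n^j\mid\mathcal G_n]\le j/n$. For $n'>n$, the variable $Z_{n'}^j$ is $\mathcal G_n$-measurable. Conditioning successively on $\mathcal G_{a+1},\dots,\mathcal G_b$ gives
$$\mathbb E\exp\Big(\sum_nZ_n^j\Big)\le\prod_n\Big(1+\frac{(e-1)j}{n}\Big)\le\exp\Big(2j\sum_n\frac1n\Big).$$
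Apply Markov's inequality. ∎

*Proof of the upper bound in Theorem 1.* The true backbone remains in every $V_t$ almost surely. All drops are therefore finite, and step 1 terminates.

Condition on the earlier tasks, and imagine an infinite sample from $P_t$ drawn in advance. Fix $j\in J$ and its value of $m$. By Lemma 2, $\sum_{m<n\le2m}Z_n^j\le3j$ except with probability $e^{-j}$. If $\Delta_t(S_{2m})\le j$, this sum counts every mistake in the window. Lemma 0 with $\eta=1$ and $u=j$ then gives, except with a further probability $e^{-j}$,
$$\sum_{m<n\le2m}R_t(\mathsf A_j(S_{n-1},\cdot))\le8j.$$
A majority vote has at most twice the average error of its voters, so its error is at most $16j/m\le\epsilon$. The total failure probability is at most $M\sum_{j\in J}2e^{-j}\le4Me^{-\Lambda}\le\delta$.

Let $\Delta_t^*$ be the drop of the final sample of task $t$. These drops telescope to $\sum_t\Delta_t^*=D_M$. If the task stops at $j>\Lambda$, the preceding check failed, so $\Delta_t^*>j/2$. In every case $j\le\Lambda+2\Delta_t^*$. The task uses $2m\le34j/\epsilon$ examples, and summing over $t$ proves the bound. ∎

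We state the first lower bound with noise, so that it also serves Theorem 2.

**Lemma 3.** *Let $\epsilon\le1/8$ and $p=\max(\kappa,8\epsilon)$. A learner that succeeds with probability at least $3/4$ under Assumption 2.1 has budget*
$$N\ge\frac{p\,(D_M-M-6)}{512\,\epsilon^2}.$$

*Proof.* We may assume $D_M>M$. Start from $V_1=\Phi$. Given $V_t$, choose by a fixed rule a tuple $x^t$, of length $n_t$, that attains (1) for $D_{M-t+1}(V_t)$. Draw its labeling $y^t$ uniformly and set $V_{t+1}=V_t[(x^t,y^t)]$. Every labeling leaves this set nonempty, so the points of $x^t$ are distinct. Also
$$D_{M-t+1}(V_t)\le n_t+D_{M-t}(V_{t+1}),$$
so $\sum_tn_t\ge D_M$ always. Any $\phi\in V_{M+1}$ fits all the labelings with suitable heads.

Put $\gamma=8\epsilon/p$ and turn the tuples into tasks, in order:

- If $n_t\ge2$, give the first point mass $1-p$ and its label without noise. The other points, called *light*, share mass $p$ equally. Their observed labels agree with $y^t$ with probability $(1+\gamma)/2$.
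- If $n_t=1$, use a noiseless point mass.
- If $n_t=0$, skip the tuple.

Complete the sequence to $M$ tasks by appending noiseless tasks realized by $\phi$. Announce the Bayes risks as the levels. Each is $0$ or $p(1-\gamma)/2\le\kappa$, so Assumption 2.1 holds.

Let $l_t=\max(n_t-1,0)$. Let $B_t$ count the light points of $x^t$ on which the output for that task disagrees with $y^t$. When $l_t>0$, the excess risk is at least $8\epsilon B_t/l_t$. Success therefore implies the event
$$G=\{B_t\le l_t/8\text{ for all }t\}.$$

Let $\mathbb P$ be the law of this experiment. Let $\mathbb Q$ be its law when every observed label at a light point is replaced by a fair coin. Under $\mathbb Q$, condition on the earlier labelings and on the interaction up to the output for $x^t$. The light coordinates of $y^t$ are still uniform, so $B_t$ is binomial with parameters $l_t$ and $1/2$. It follows that
$$W=\prod_t(4/3)^{l_t}2^{-B_t}$$
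has $\mathbb Q$-mean one. Since $\log_2(4/3)-1/8>1/4$, we have $W\ge2^{(D_M-M)/4}$ on $G$. Hence $\mathbb Q(G)\le2^{-(D_M-M)/4}$.

Each draw contributes at most $p\gamma^2$ to the relative entropy, so the chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le64N\epsilon^2/p$. By data processing,
$$\mathbb P(G)\ln\frac1{\mathbb Q(G)}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2.$$
The left side is at least $(D_M-M)/8$, which proves the claim. ∎

**Lemma 4.** *Under the conditions of Theorem 1, the budget satisfies $N\ge\frac{M}{32\epsilon}\ln\frac M{32\delta}$.*

*Proof.* Take the two functions of Assumption 1.2, agreeing at $x_0$ and disagreeing at $x_1$. Generate the tasks independently. Each is labeled by one of the two functions, chosen uniformly. Its mass at $x_1$ is $0$ or $2\epsilon$ with equal probability, and its remaining mass is at $x_0$.

Put $n=\lfloor8N/M\rfloor$. Given the past and the learner's random seed, call a task *hasty* if the learner would stop within $n$ draws on seeing only $x_0$. A task that is not hasty uses at least $n+1$ examples with conditional probability at least $1/2$. The expected number of such tasks is thus at most $2N/(n+1)\le M/4$. So with probability at least $1/2$, at least half of the tasks are hasty.

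A hasty task fails with conditional probability at least $\theta=(1-2\epsilon)^n/4\ge e^{-4\epsilon n}/4$. Summing over the position of the first failure gives
$$\delta\ge\theta\sum_t\Pr(t\text{ is hasty, no earlier failure})\ge\theta\,\frac M2\Big(\frac12-\delta\Big)\ge\frac{\theta M}{8}.$$
Thus $4\epsilon n\ge\ln(M/(32\delta))$. Now use $n\le8N/M$. ∎

*Proof of the lower bound in Theorem 1.* Since $M/\delta\ge100$, Lemma 4 gives $M\ln(M/\delta)\le C\epsilon N$. Lemma 3 with $\kappa=0$ gives $D_M\le64\epsilon N+M+6$. Together they prove the bound. ∎

*Proof of Proposition 1.* (a) We show by induction that $D_m(V)\le\log_{3/2}(|V|\,3^{mk})$. By Sauer's lemma, each backbone fits at most
$$\sum_{i\le k}\binom ni\le3^k\sum_{i\le n}\binom ni3^{-i}=3^k(4/3)^n$$
labelings of $n$ points. Some labeling therefore leaves at most $|V|\,3^k(2/3)^n$ backbones. Substituting into (1) completes the induction and gives the upper bound.

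For the example, take $k+b$ points. Let the backbone determine the labels of $b$ points, and let the head label the other $k$ freely. Then $|\Phi|=2^b$ and $D_M\ge Mk+b$.

(b) The upper bound is $MD_1$. For the lower bound, suppose $V$ contains the maps $x\mapsto\langle(w,-1),x\rangle$, padded with zeros, for all $w$ in an open box of $\mathbb R^{d-1}$ with center $z$. At the point $x_i=(e_i,z_i)$ this map has value $w_i-z_i$. Every labeling of $x_1,\dots,x_{d-1}$ therefore retains an open box. Induction gives $D_m(V)\ge m(d-1)$. ∎

## B Noisy Sample Complexity Analysis

### B.1 Main Proof Sketch

A task lasts only while the learner's cumulative loss stays near or above its target. A long run would therefore force large regret against a good expert, which Hedge rules out (Lemma 5). For Theorem 3 the experts form a cover of the multihead class. For Theorem 2 they are built from an online version of Algorithm 1 (Lemma 6).

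### B.2 Detailed Proof

**Lemma 5.** *Fix predictors $g_t$ with $R_t(g_t)\le\kappa_t+\alpha$, and let*
$$T>\frac{2\ln|\mathcal E|+4M\Lambda}{\eta\alpha}.\tag{2}$$
*Outside an event of probability $4Me^{-\Lambda}$, the following holds. If one expert agrees with $g_t$ on the input of every round of every task $t$, then Algorithm 2 succeeds without aborting. Its budget is $T+O(M(\Lambda+\ln(1/\epsilon))/(\eta\alpha))$.*

*Proof.* Consider the first $n$ rounds overall, and let $t(s)$ be the task of round $s$. Let $\hat L$ and $L_g$ be the cumulative losses of the mixture and of the predictors $g_{t(s)}$. The Hedge bound [14] is
$$\hat L\le\frac{\eta L_g+\ln|\mathcal E|}{1-e^{-\eta}}\le(1+\eta)\Big(L_g+\frac{\ln|\mathcal E|}\eta\Big).$$
Except with probability $e^{-\Lambda}$, Lemma 0 gives $L_g\le(1+\eta)\sum_s(\kappa_{t(s)}+\alpha)+\Lambda/\eta$ for all $n$. Since $((1+\eta)^2-1)(\kappa+\alpha)\le\alpha$,
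$$\hat L\le\sum_{s\le n}(\kappa_{t(s)}+2\alpha)+\frac{2(\Lambda+\ln|\mathcal E|)}\eta.$$
In each task, the stopping condition was false before the latest round. Since $\kappa_t+3\alpha\le2$,
$$\hat L\ge\sum_{s\le n}(\kappa_{t(s)}+3\alpha)-M\Big(2+\frac\Lambda\eta\Big).$$
Comparing the two bounds gives $\eta\alpha n\le2\ln|\mathcal E|+4M\Lambda$. By (2), the cap is never reached.

Now fix a task. Each of the next three claims fails with probability at most $e^{-\Lambda}$, when the earlier ones hold.

1. By Lemma 0 and the stopping rule, the distribution from which candidates are drawn has mean risk at most $(1+\eta)(\kappa_t+3\alpha)\le\kappa_t+4\alpha$.
2. Some candidate has risk at most $\kappa_t+5\alpha$. Indeed, by Markov's inequality each candidate does so with probability at least $\alpha/(\kappa_t+5\alpha)\ge\eta/2$.
3. By multiplicative Chernoff bounds, that candidate has validation loss below $\kappa_t+5.5\alpha$, while every candidate of risk above $\kappa_t+6\alpha$ has validation loss above this threshold.

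The output thus has risk at most $\kappa_t+\epsilon$. A union bound completes the proof. ∎

Define an online predictor as follows. In round $n$ of task $t$, it uses $\mathsf A_j(S_{n-1},\cdot)$ for the least $j\in J$ with $\Delta_t(S_{n-1})\le j$. When a task ends with sample $S$, it sets $V_{t+1}=V_t[S]$. If no backbone fits its labels, it predicts $+1$ from then on.

**Lemma 6.** *Fix $h\in\mathcal H_M$. Run this predictor for at most $T$ rounds, with inputs from the tasks and labels $h_t(x)$. The task boundaries may depend on the data seen so far. Except with probability $2Me^{-\Lambda}$, it makes at most*
$$B=(8+4\ln T)(M\Lambda+2D_M)$$
*mistakes.*

*Proof.* Draw $T$ inputs for each task in advance. Those of task $t$ are independent of $V_t$. By Lemma 2 and a union bound, with the stated probability,
$$\sum_{n\le T}Z_n^j\le j(3+2\ln T)\quad\text{for every task and every }j\in J.$$
This bounds every prefix, wherever the task ends. A mistake made with parameter $j$ is either counted in this sum or raises the drop above $j$. The second case occurs at most once per task for each $j$.

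Let $\Delta_t^*$ be the drop of the sample actually used in task $t$. The distinct parameters used in that task sum to at most $2(\Lambda+2\Delta_t^*)$. Since $\sum_t\Delta_t^*\le D_M$, the claim follows. ∎

*Proof of Theorem 2.* The lower bound is Lemma 3. For the upper bound, create one expert for each $I\subseteq[T]$ with $|I|\le B$. This expert runs the online predictor, reverses its prediction in the rounds belonging to $I$, and feeds the resulting prediction back as the label. Then $\ln|\mathcal E|\le B\ln(T+1)$.

Take $h$ from Assumption 2.1. On the event of Lemma 6, the expert whose set $I$ is the set of mistake rounds predicts $h_t(x)$ in every round. Condition (2) holds for some $T=\tilde O((D_M+M)/(\eta\alpha))$. Apply Lemma 5 with $g_t=h_t$. The total failure probability is at most $6Me^{-\Lambda}\le\delta$. ∎

*Proof of Theorem 3.* (a) Let $\mathcal E$ be the multihead class built from $\Phi'$ and $\mathcal F'$, with each expert using its $t$-th head during task $t$. Then $\ln|\mathcal E|\le\ln|\Phi'|+M\ln|\mathcal F'|$. By the net property, one expert has risk at most $\kappa_t+\alpha$ on every task. Apply Lemma 5.

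(b) First draw $m=O((D_1\ln(1/\alpha)+\Lambda)/\alpha)$ inputs from task 1. Apply the $\epsilon$-net theorem [5] to symmetric differences. Except with probability $e^{-\Lambda}$, any two functions in $\mathcal F\circ\Phi$ that agree on these inputs disagree on mass at most $\alpha$.

Let $\mathcal E$ contain one member of $\mathcal H_M$ for each pattern on the $Mm$ pairs of a task and a sampled input. Sauer's lemma gives $\ln|\mathcal E|\le\mathrm{VC}_M\ln(Mm+1)$. Because the input distribution is common, the representative of $h$ has risk at most $\kappa_t+\alpha$ on every task. Apply Lemma 5 on fresh examples, and use $D_1\le\mathrm{VC}_M$. ∎

*Proof of Proposition 2.* Let $x$ be uniform on $\{\pm1\}^K$. The representations are the coordinates, and the head is the identity. Under $\mathbb P_0$, all labels of all tasks are fair coins. Fix $t$. Under $\mathbb P_i$, change only task $t$, so that $\mathbb E[y\mid x]=4\epsilon x_i$. Success then requires $\mathbb E_x[\hat h_t(x)x_i]\ge1/2$. By Bessel's inequality, any one output meets this condition for at most four indices.

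Put $n=\lfloor\ln K/(32\epsilon^2)\rfloor$. Let $L_i$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ on the first $n$ examples of task $t$. Then
$$\mathbb E_0L_i^2=(1+16\epsilon^2)^n\le\sqrt K,\qquad\mathbb E_0L_iL_{i'}=1\quad(i\ne i').$$
Hence the average of the $L_i$ has variance at most $K^{-1/2}$.

Let $A$ be the event that task $t$ ends within $n$ draws. Let $A_i\subseteq A$ also require an output that meets the condition for $i$. By Cauchy–Schwarz,
$$\mathbb P_0(A)\le K^{-1/4}+\frac1K\sum_i\mathbb P_i(A)\le K^{-1/4}+\frac14+\frac1K\sum_i\mathbb E_0[L_i\mathbf 1_{A_i}]\le\frac14+3K^{-1/4}\le\frac12.$$
Under $\mathbb P_0$, every task therefore uses at least $(n+1)/2$ examples in expectation. ∎

## C Analysis for Linear Representations

### C.1 Main Proof Sketch

Lemma 7 shows that a task close to $U$ is solved in step 1. Every stored vector is therefore far from the span of its predecessors. A standard determinant argument bounds the number of such vectors (Lemma 8).

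### C.2 Detailed Proof

Two-dimensional marginals of an isotropic log-concave distribution have density at least $c$ on the disc of radius $1/9$, and at most $Ce^{-c\|x\|}$ everywhere [18, 22]. Let $u,w$ be unit vectors at angle $\theta$, and let $y=\operatorname{sign}\langle w,x\rangle$. The density bounds give $\mathbb E|\langle w,x\rangle|\ge c$. Integrating over the disagreement wedge in polar coordinates also gives
$$c\theta\le\Pr(y\langle u,x\rangle\le-c\theta),\qquad\Pr(y\langle u,x\rangle\le0)\le C\theta,\qquad\mathbb E(-y\langle u,x\rangle)_+\le C\theta^2.\tag{3}$$

**Lemma 7.** *If $\operatorname{dist}(w_t,U)\le3\rho$, then with probability at least $2/3$ the linear program in a trial is feasible and its solution has error at most $\epsilon/2$.*

*Proof.* Choose a unit $v\in U$ at angle at most $5\rho$ from $w_t$. For small $c_0$ and a large enough constant in $n$, each statement below holds with probability at least $11/12$. The constants $c_1,c_2,C_1$ do not depend on $c_0$.

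1. $\frac1n\sum_iy_i\langle v,x_i\rangle\ge c_1$. The summands have mean at least $c-5\rho$ and variance at most one.
2. $\frac1n\sum_i(-y_i\langle v,x_i\rangle)_+\le C_1\rho^2$, by (3) and Markov's inequality.
3. The projection of $\frac1n\sum_iy_ix_i$ on $U$ has norm at most $2$. Its mean has norm at most one, and its total variance is at most $\dim U/n$.
4. Every unit $u\in U$ with error above $\epsilon/2$ has $y_i\langle u,x_i\rangle\le-c_2\epsilon$ for at least $c_2\epsilon n/2$ indices. By (3), this inequality has probability at least $c_2\epsilon$ for each example. Apply the relative VC bound [5] to affine halfspaces in $U$ and the projections of $y_ix_i$.

By 1 and 2, a multiple of $v$ is feasible and has objective at most $C_1\rho^2/c_1$. By 3, every feasible vector has norm at least $1/2$. By 4, a feasible vector with error above $\epsilon/2$ then has objective at least $c_2^2\epsilon^2/4$. For small $c_0$, such a vector cannot be optimal. ∎

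**Lemma 8.** *Let $\rho\le1/4$. Suppose each of $r$ unit vectors lies within $\rho$ of a fixed $k$-dimensional subspace, and at distance at least $2\rho$ from the span of its predecessors. Then $r\le2k\log_2(1/\rho)$.*

*Proof.* We may assume $r>k$. By Gram–Schmidt, the Gram determinant is at least $(2\rho)^{2r}$. The largest $k$ eigenvalues of the Gram matrix sum to at most $r$. By the Eckart–Young theorem, the others sum to at most $r\rho^2$. The arithmetic-geometric mean inequality gives
$$(2\rho)^{2r}\le\Big(\frac rk\Big)^k\Big(\frac{r\rho^2}{r-k}\Big)^{r-k}\le2^r\rho^{2(r-k)}.$$
Hence $2^r\le\rho^{-2k}$. ∎

*Proof of Theorem 4.* Each validation accepts error at most $\epsilon/2$ and rejects error above $\epsilon$, except with probability $e^{-2\Lambda}$. By the realizable VC bound and (3), step 2 returns a vector within $\rho$ of $w_t$, with error at most $\epsilon$, except with probability $e^{-\Lambda}$. By Lemma 7, a task within $3\rho$ of $U$ has no good trial with probability at most $3^{-\Lambda}$. These failure probabilities sum to at most $\delta$ over all tasks.

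Outside these events every output is accurate, and step 2 is reached only when $\operatorname{dist}(w_t,U)>3\rho$. The stored vectors then satisfy Lemma 8, so there are $r=O(k\log(1/\rho))$ of them. The number of examples is $\tilde O((rd+Mr)/\epsilon)$. The running time is dominated by polynomially many linear programs.

For the lower bound, use Gaussian inputs. Learning one homogeneous halfspace in dimension $d\ge2$ under a spherically symmetric distribution takes $\Omega(d/\epsilon)$ examples, for $\epsilon$ and failure probability below universal constants [21]. Give the first $k$ tasks independent uniform targets, and let the remaining tasks repeat one of them. One of the first $k$ tasks uses at most $N/k$ examples in expectation.

Simulate the earlier tasks, randomly rotate a given single-task problem into this position, and cut it off after $CN/k$ examples. By Markov's inequality this is a single-task learner with small constant failure probability. Hence $N=\Omega(kd/\epsilon)$. The same argument with $M$ independent uniform targets in a known $k$-dimensional subspace gives $N=\Omega(Mk/\epsilon)$. ∎
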